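# Frank-and-Wolfe sets in Banach spaces and parabolic asymptotes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex set is Frank-and-Wolfe if every continuous quadratic function bounded below on it has a minimum on it. Martínez-Legaz, Noll and Sosa showed that in $\mathbb R^n$ these are the closed convex sets without quadric asymptotes. We prove that a closed convex set in an arbitrary real Banach space is Frank-and-Wolfe if and only if it has no quadric asymptote and does not project onto an infinite-dimensional quotient space. For proper subsets of Hilbert spaces the second condition is superfluous. We also strengthen the theorem in $\mathbb R^n$: besides flats, only quadratic functions which restrict to $t-s^2$ on some plane need to be tested, and none of these can be omitted. The characterization does not extend to cubic polynomials in $\mathbb R^3$.

## 1. Introduction

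Frank and Wolfe [7] proved that a quadratic program over a polyhedron has a solution whenever its value is finite. Martínez-Legaz, Noll and Sosa [15] determined which convex subsets of $\mathbb R^n$ share this property: they are the closed ones without $q$-asymptotes. For convex objectives they showed that the only obstructions are the flat asymptotes, or $f$-asymptotes, of Klee [10]. Their sequel [16] settles the case of Motzkin sets. Sets given by convex quadratic or polynomial constraints are treated by Luo and Zhang [13], and recently by Lee, Li and Pham [11] and Del Pia and Sommerfeld [5]. We improve the characterization in [15] in two ways.

The first is to remove the restriction to finite dimension. Existence theorems in Hilbert space, such as those of Bonnans and Shapiro [4] and Dong and Tam [6], impose conditions like the Legendre property on the objective. We admit all continuous quadratic functions on an arbitrary real Banach space $X$. Exactly one new obstruction then appears: a closed convex set $F$ is Frank-and-Wolfe if and only if it has no $q$-asymptote and $F+N\ne X$ for every closed subspace $N$ of infinite codimension (Theorem 2). No reflexivity, separability or compactness is assumed. In a Hilbert space the theorem of [15] holds word for word for every convex $F\neq X$. In $\ell_p$, $1\le p<\infty$, this is so if and only if $p\le 2$ (Theorem 3 and Example 5.1).

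The second is to find out which asymptotes are needed. Call a quadratic function *parabolic* if it equals $t-s^2$ in affine coordinates on some plane. We show that a closed convex set in $\mathbb R^n$ is Frank-and-Wolfe as soon as it has neither $f$-asymptotes nor parabolic $q$-asymptotes. The same holds in Banach spaces, provided no quotient image of the set contains an infinite-dimensional flat. The list of quadrics cannot be shortened, because every parabolic function on $\mathbb R^n$ is, up to a positive factor, the only $q$-asymptote of some closed convex set (Theorem 4).

Section 2 contains the definitions. Section 3 treats convex objectives, and Section 4 proves the main theorem. Section 5 concerns Hilbert spaces and $\ell_p$. Section 6 shows that the list of asymptotes and the degree are optimal.

### Notations

Throughout, $X$ is a real Banach space and convex sets are nonempty. A *flat* is a closed affine subspace. The recession cone of $F$ is $0^+F$, and $|\cdot|$ is the Euclidean norm. A *quotient image* of $F$ is a set $\pi F$, where $\pi:X\to X/N$ is the quotient map by a closed subspace $N$, possibly $\{0\}$. We say that $F$ *fills* $X/N$ if $\pi F=X/N$. Quotient images of $\pi F$ are identified with quotient images of $F$.

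A *quadratic* is a function $q(x)=A(x,x)+b(x)+c$, where $A$ is a bounded symmetric bilinear form, $b\in X^*$ and $c\in\mathbb R$. Its derivative is $q'(x)d=2A(x,d)+b(d)$. Convexity of $q$ always refers to the whole space. A vector $d$ is *isotropic* if $A(d,d)=0$. We put
$$N(q)=\{d: A(d,\cdot)=0,\ b(d)=0\}.$$
Then $q=p\circ\pi$ for a quadratic $p$ on $X/N(q)$ with $N(p)=\{0\}$.

## 2. Frank and Wolfe sets

A convex set $F\subset X$ is *Frank-and-Wolfe*, or FW, if every quadratic bounded below on $F$ attains its infimum on $F$.

**Definition 1.** A flat $M$ is an *$f$-asymptote* of $F$ if $F\cap M=\emptyset$ and $\operatorname{dist}(F,M)=0$. A quadratic $q$ is a *$q$-asymptote* of $F$ if $q>0$ on $F$ and there are $x_k\in F$, $z_k\in X$ with
$$q(z_k)=0,\qquad \|x_k-z_k\|\to0,\qquad q(x_k)\to0 .$$

This is the notion of [15], with the quadric $\{q=0\}$ represented by its equation and the sign chosen positive on $F$. We allow affine $q$. This does not affect the existence of $q$-asymptotes, since an affine $q$ may be replaced by $q^2$. Clearly an FW-set has no $q$-asymptote.

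**Definition 2.** A quadratic $q$ is *parabolic* if there is an affine map $j:\mathbb R^2\to X$ with $q(j(s,t))=t-s^2$.

Equivalently, there are $d,w\in X$ with
$$d\notin N(q),\qquad A(d,d)=A(d,w)=0,\qquad A(w,w)<0. \tag{1}$$
Necessity follows by comparing coefficients. For sufficiency, normalize $A(w,w)=-1$ and choose $x$ with $q'(x)d\ne0$. Then
$$q(x+sw+\tau d)=[q(x)+sq'(x)w+\tau q'(x)d]-s^2,$$
and the bracket serves as the coordinate $t$.

The next observation is an elementary error bound; see [12] for error bounds for quadratics in $\mathbb R^n$.

**Lemma 1.** *Let $q$ be a quadratic with $q>0$ on $F$ and $\inf_Fq=0$. Suppose that $q$ is not convex, or that $q(x+td)=q(x)+t$ for some $d$ and all $x,t$. Then $q$ is a $q$-asymptote of $F$.*

**Proof:** In the first case choose $w$ with $A(w,w)=-1$. For $x\in F$ the polynomial $t\mapsto q(x+tw)$ has two real roots with product $-q(x)$. One of them satisfies $|t|\le\sqrt{q(x)}$. In the second case $x-q(x)d$ is a zero of $q$. Apply this along a minimizing sequence. □

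**Lemma 2.** *Let $\pi:X\to X/N$ be a quotient map.*

*(a) $\pi F$ is closed if and only if no translate of $N$ is an $f$-asymptote of $F$.*

*(b) If $p$ is a $q$-asymptote of $\pi F$, then $p\circ\pi$ is a $q$-asymptote of $F$. A quadratic $p$ is convex, respectively parabolic, if and only if $p\circ\pi$ is.*

*(c) If $F$ has an $f$-asymptote of finite codimension, then it has a convex $q$-asymptote.*

**Proof:** Part (a) follows from $\operatorname{dist}(F,x+N)=\operatorname{dist}(\pi F,\pi x)$. For (b), lift the points $x_k$ to $F$, and lift the differences $z_k-x_k$ to a null sequence in $X$. Affine maps from $\mathbb R^2$ lift as well. For (c), take the sum of the squares of finitely many affine equations of the flat. □

## 3. $f$-asymptotes

We call $F$ *finitely well-positioned* if there are $C>0$ and a bounded linear map $\Pi:X\to\mathbb R^m$ such that
$$\|x\|\le C+|\Pi x|\qquad\text{for all }x\in F. \tag{2}$$
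This is the notion of Marinacci and Montrucchio [14], which extends the well-positioned sets of Adly, Ernst and Théra [1]. We use only the inequality (2). Our first aim is to show that its failure produces an asymptote. The following lemma is Mazur's construction of a basic sequence.

**Lemma 3.** *Suppose $F$ is not finitely well-positioned. Let $z\in X^*$ and $\|e_0\|=1$. Then there are points $x_k=R_ke_k\in F$ $(k\ge1)$ and functionals $e_j^*\in X^*$ $(j\ge0)$ such that*
$$\|e_k\|=1,\quad R_k\ge2^k,\quad |z(e_k)|\le2^{-k}\quad(k\ge1),$$
$$\|e_j^*\|\le4,\quad e_j^*(e_k)=\delta_{jk}\quad(j,k\ge0).$$

**Proof:** Put $\varepsilon_k=2^{-k}/6$. Given $E=\operatorname{span}(e_0,\dots,e_{k-1})$, choose a finite set $\Phi$ of norm-one functionals with $\max_{\varphi\in\Phi}\varphi(y)\ge1-\varepsilon_k$ for every unit vector $y\in E$. Inequality (2) fails for $C=2^k$ and $\Pi=(\varphi/\varepsilon_k)_{\varphi\in\Phi\cup\{z\}}$. So there is $x_k=R_ke_k\in F$ with $\|e_k\|=1$, $R_k\ge 2^k$ and $|\varphi(e_k)|\le\varepsilon_k$ for all $\varphi\in\Phi\cup\{z\}$.

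For unit $y\in E$ we have $\|y+te_k\|\ge1-3\varepsilon_k$. This follows from the triangle inequality if $|t|\ge2$, and by applying $\Phi$ otherwise. Since $\prod(1-3\varepsilon_k)\ge1/2$, the partial sum projections on $\operatorname{span}\{e_k\}$ have norm at most $2$. The coordinate functionals therefore have norm at most $4$, and we extend them by the Hahn–Banach theorem. □

**Proposition 1.** *Let $F$ be closed, convex and not finitely well-positioned.*

*(a) If $F\neq X$, then $F$ has a convex $q$-asymptote.*

*(b) The closure of some quotient image of $F$ contains an infinite-dimensional flat.*

**Proof:** (a) Choose $z\in X^*\setminus\{0\}$ bounded below on $F$ and a unit vector $e_0$ with $z(e_0)\ne0$. Apply Lemma 3 and set
$$q(x)=z(x)+\sum_{k\ge1}2^{-k}\bigl(e_k^*(x)-k\bigr)^2 .$$
This is a convex quadratic bounded below on $F$. A minimizer $x\in F$ would satisfy $q'(x)x_k\ge q'(x)x$ for all $k$. However,
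$$q'(x)x_k=R_k\Bigl(z(e_k)+2^{1-k}(e_k^*(x)-k)\Bigr)\le 2^{-k}R_k\bigl(1+8\|x\|-2k\bigr)\to-\infty .$$
So the infimum is not attained. Since $q(x+te_0)=q(x)+tz(e_0)$, Lemma 1 shows that $q-\inf_Fq$ is a $q$-asymptote.

(b) Apply Lemma 3 with $z=0$, and let $Y$ be the closed span of $e_2,e_4,\dots$. Choose a dense sequence $(y_k)_{k\text{ odd}}$ in $Y$ with $\|y_k\|\le k$. Let $N$ be the closed span of the vectors $x_k-y_k$, $k$ odd, and let $\pi:X\to X/N$. Then $\pi y_k=\pi x_k\in\pi F$, so $\overline{\pi Y}\subset\overline{\pi F}$.

The bounded operator
$$Kx=\sum_{k\text{ odd}}R_k^{-1}e_k^*(x)\,y_k$$
vanishes on $Y$ and satisfies $(I+K)(x_k-y_k)=x_k$ for odd $k$. The functionals $e_{2j}^*\circ(I+K)$, $j\ge 1$, therefore vanish on $N$ and are biorthogonal to the $e_{2j}$. Hence $\pi Y$ has infinite dimension. □

Recall James's theorem [8]: a bounded closed convex subset of a Banach space is weakly compact if every continuous linear functional attains its supremum on it.

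**Lemma 4.** *Let $F$ be closed, convex and finitely well-positioned, without $f$-asymptotes of finite codimension. Let $S\subset F$ be closed and convex.*

*(a) If $S$ is bounded, it is weakly compact.*

*(b) If $x_k\in S$ and $\|x_k\|\to\infty$, then a subsequence of $x_k/\|x_k\|$ converges weakly to a nonzero $d\in0^+S$.*

**Proof:** By (2), the sets $K_R=\{x\in F:|\Pi x|\le R\}$ are bounded. For $\ell\in X^*$ the set $(\Pi,\ell)(F)\subset\mathbb R^{m+1}$ is closed by Lemma 2(a). Hence $(\Pi,\ell)(K_R)$ is compact, and $\ell$ attains its supremum on each nonempty $K_R$. James's theorem gives (a).

In (b), the points $x_1+(x_k-x_1)/\|x_k\|$ are bounded and eventually lie in $S$. By (a) and the Eberlein–Šmulian theorem we may assume $x_k/\|x_k\|\rightharpoonup d$. Then (2) gives $|\Pi d|\ge1$. For $x\in S$ and $t\ge0$, the point $x+td$ is the weak limit of $x+t(x_k-x)/\|x_k\|$, so it lies in $S$. □

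**Theorem 1.** *For a closed convex subset $F$ of a Banach space the following are equivalent:*

*(i) Every convex quadratic bounded below on $F$ attains its infimum on $F$.*

*(ii) $F$ has no convex $q$-asymptote and fills no infinite-dimensional quotient.*

*(iii) $F$ has no $f$-asymptote, and no quotient image of $F$ contains an infinite-dimensional flat.*

*(iv) Every quotient image of $F$ is closed and finitely well-positioned.*

**Proof:** (i) ⇒ (ii). Only the second assertion needs proof. An infinite-dimensional space $X/N$ is not finitely well-positioned, so Lemma 3 gives a system $(e_k,e_k^*)$ in it. The convex quadratic $p=\sum_{k\ge1}2^{-k}(e_k^*-k)^2$ has no zero, because $\|e_k^*\|\le4$. But $p(\sum_{k\le n}ke_k)\to0$. If $F$ filled $X/N$, then $p\circ\pi$ would violate (i).

(ii) ⇒ (iv). If $F=X$, then $X$ has finite dimension. Otherwise Proposition 1(a) applies. In both cases $F$ is finitely well-positioned. By Lemmas 2(c) and 4, the sets $F_n=\{x\in F:\|x-x_0\|\le n\}$ are weakly compact, where $x_0\in F$ is fixed.

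Suppose $M$ is an $f$-asymptote. Separate $F_n$ strictly from $M$ by a norm-one functional, which is necessarily constant on $M$. This gives a continuous affine function $h_n$ with $h_n>0$ on $F_n$ and $|h_n|\le\operatorname{dist}(\cdot,M)$. The convex quadratic $\sum_{n\ge1}2^{-n}h_n^2$ is positive on $F$ and is at most $\operatorname{dist}(\cdot,M)^2$. It is therefore a $q$-asymptote, a contradiction.

So all quotient images of $F$ are closed. They inherit (ii) by Lemma 2(b), and are thus finitely well-positioned by the first step.

(iii) ⇔ (iv). A set satisfying (2) contains no infinite-dimensional flat, since $\Pi$ would be constant on a line in that flat. The equivalence now follows from Lemma 2(a) and from Proposition 1(b), applied to the quotient images of $F$.

(iv) ⇒ (i). We adapt the recession argument of [15, Theorem 1]. Passing to $X/N(q)$, we may assume $N(q)=\{0\}$. Suppose a sublevel set of $q$ on $F$ is unbounded. By Lemma 4 it contains a ray $x+\mathbb R_+d$ with $d\neq0$. On this ray $q$ is bounded, so $A(d,d)=0$ and $q'(x)d=0$. The Cauchy–Schwarz inequality gives $A(d,\cdot)=0$, and then $b(d)=0$. This contradicts $N(q)=\{0\}$. The sublevel sets are therefore weakly compact, and the infimum is attained. □

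Condition (iv) passes to quotient images, and hence so do the other three.

## 4. $q$-Asymptotes

The conditions of Theorem 1 also control many nonconvex objectives.

**Proposition 2.** *Let $F$ satisfy the conditions of Theorem 1. Let $q$ be a non-parabolic quadratic which is bounded below on $F$ and does not attain its infimum. Then $X$ has infinite dimension and $F$ has a parabolic $q$-asymptote.*

**Proof:** We may assume $\inf_Fq=0$ and, by Lemma 2(b), $N(q)=\{0\}$. By Theorem 1, $q$ is not convex. Since (1) has no solution,
$$d\neq0,\ A(d,d)=0,\ A(d,y)=0\quad\Longrightarrow\quad A(y,y)\ge0. \tag{3}$$
In particular $A(d,\cdot)\neq0$ for every $d\neq0$. Fix $x_k\in F$ with $q(x_k)\to0$.

1) Suppose there is no nonzero isotropic vector. Then $A$ is negative definite, because a segment joining a positive vector to a negative one contains a nonzero isotropic vector. So $F$ contains no ray, and it is bounded by Lemma 4. As the infimum is not attained, $X$ has infinite dimension.

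Choose $w_1,w_2,w_3$ with $A(w_i,w_j)=-\delta_{ij}$, and put $\ell=A(w_1,\cdot)$. Along a subsequence $\ell(x_k)\to\beta$. The quadratic $\tilde q=q+2(\ell-\beta)^2$ is positive on $F$ with infimum $0$. It satisfies (1) with $d=w_1+w_2$ and $w=w_3$. By Lemma 1 it is a parabolic $q$-asymptote.

2) Suppose now that a nonzero isotropic vector exists. We shall reach a contradiction.

Each such vector $d$ gives a decomposition of $q$. Choose $e$ with $A(d,e)=1/2$. Replacing $e$ by $e-A(e,e)d$, we get $A(e,e)=0$. Let
$$Y=\{y:A(y,d)=A(y,e)=0\},$$
and let $P$ be the projection onto $Y$ along $\operatorname{span}(d,e)$. By (3), $A$ is positive semidefinite on $Y$. It is even positive definite there. Indeed, an isotropic $y\in Y$ is $A$-orthogonal to $Y$ by Cauchy–Schwarz, hence to all of $X$, so $y=0$. Expanding $q$ gives
$$q=UV+r, \tag{4}$$
where
$$U(x)=q'(x)e,\qquad V(x)=q'(x)d,\qquad r(x)=A(Px,Px)+b(Px)+c-b(d)b(e).$$
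Here $U,V$ are continuous and affine, and $r$ is continuous and convex. It follows that $q$, and with it $x\mapsto A(x,x)$, is weakly sequentially lower semicontinuous.

By Lemma 4(a), a bounded subsequence of $(x_k)$ would now produce a minimizer. Hence $\|x_k\|\to\infty$, and we may assume $x_k/\|x_k\|\rightharpoonup d\in0^+F\setminus\{0\}$. Lower semicontinuity gives $A(d,d)\le0$. As $q$ is bounded below on $F$, we have $A(d,d)=0$. From now on we use (4) for this particular $d$.

Since $q(x+td)=q(x)+tV(x)$, we have $V\ge0$ on $F$. Moreover,
$$U(x_k)/\|x_k\|\to2A(d,e)=1,\qquad b(Px_k)/\|x_k\|\to b(Pd)=0.$$
For large $k$ this gives
$$0\le U(x_k)V(x_k)=q(x_k)-r(x_k)\le o(\|x_k\|).$$
Consequently $V(x_k)\to0$ and $\limsup r(x_k)\le0$.

Both $V$ and $r$ factor through $\pi:X\to X/\mathbb Rd$. For $\varepsilon>0$ the sets
$$S_\varepsilon=\{\xi\in\pi F:V(\xi)\le\varepsilon,\ r(\xi)\le\varepsilon\}$$
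are nonempty, closed and convex. Let $\pi(te+y)$, with $y\in Y$, be a direction of recession of $S_\varepsilon$. As $V$ is bounded on $S_\varepsilon$, we have $t=0$. As $r$ is bounded above on $S_\varepsilon$, we have $A(y,y)=0$, so $y=0$.

By Lemma 4, applied to $\pi F$, the nested sets $S_\varepsilon$ are weakly compact, and so they have a common point. Lifting it gives $x\in F$ with $V(x)=0$ and $r(x)\le0$. Then $q(x)\le0$ by (4), a contradiction. □

We can now prove the main result.

**Theorem 2.** *For a closed convex subset $F$ of a real Banach space the following are equivalent:*

*(i) $F$ is Frank-and-Wolfe.*

*(ii) $F$ has no $q$-asymptote and fills no infinite-dimensional quotient.*

*(iii) $F$ has neither $f$-asymptotes nor parabolic $q$-asymptotes, and no quotient image of $F$ contains an infinite-dimensional flat.*

**Proof:** The implications (i) ⇒ (ii) ⇒ (iii) follow from Definition 1 and Theorem 1. Assume (iii), so that $F$ satisfies the conditions of Theorem 1. Suppose a quadratic $q$ has a finite unattained infimum $\gamma$ on $F$. If $q$ is parabolic, then $q-\gamma$ is a parabolic $q$-asymptote by Lemma 1. Otherwise Proposition 2 supplies one. Both cases contradict (iii). □

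If $X$ carries a continuous positive definite quadratic form $Q$, then FW-sets are automatically closed: minimize $Q(\cdot-x)$ for $x\in\overline F$. In $\mathbb R^n$ the conditions on quotients are vacuous. There, (i) ⇔ (ii) is [15, Theorem 3], and (i) ⇔ (iii) is the following stronger statement.

**Corollary 1.** *A convex set in $\mathbb R^n$ is Frank-and-Wolfe if and only if it is closed and has neither $f$-asymptotes nor parabolic $q$-asymptotes.* □

## 5. Hilbert spaces and $\ell_p$

An infinite-dimensional space $F=X$ has no $q$-asymptotes and is not FW. We show that in Hilbert space this is the only exception to the finite-dimensional characterization.

We use Simons's inequality [17]. Let $(f_j)$ be a uniformly bounded sequence of real functions on a set $E$. Suppose that every function $\sum\lambda_jf_j$ with $\lambda_j\ge0$ and $\sum\lambda_j=1$ attains its supremum on $E$. Then
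$$\sup_{x\in E}\ \limsup_j f_j(x)\ \ge\ \inf\Bigl\{\sup_E g: g\in\operatorname{conv}\{f_j\}\Bigr\}.$$

A set is *boundedly compact* if it meets every closed ball in a norm compact set.

**Theorem 3.** *Let $X$ be a real Hilbert space, or $\ell_p$ with $1\le p\le2$. For a convex set $F\ne X$ the following are equivalent:*

*(i) $F$ is Frank-and-Wolfe.*

*(ii) $F$ is closed and has no $q$-asymptotes.*

*(iii) $F$ is boundedly compact and has neither $f$-asymptotes nor parabolic $q$-asymptotes.*

**Proof:** The Hilbert norm, respectively the $\ell_2$-norm, is continuous on $X$. Hence FW-sets are closed, and (i) implies (ii). Quotient images of a boundedly compact set are $\sigma$-compact, so by Baire's theorem they contain no infinite-dimensional flat. In view of Theorem 2, it remains to show that (ii) implies bounded compactness.

Assume (ii). By Proposition 1(a) and Lemmas 2(c) and 4, $F$ is finitely well-positioned and its bounded subsets are relatively weakly compact. Suppose $F$ is not boundedly compact. After a translation, it contains a weakly null sequence $(x_k)$ with $\inf\|x_k\|>0$. Fix $C,\Pi$ as in (2).

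After passing to a subsequence, there is a bounded operator $T:X\to\ell_2$ with $\|Tx_k\|\to1$. In Hilbert space, use a multiple of the orthogonal projection onto the closed span of the $x_k$. In $\ell_p$, a subsequence is equivalent to the unit vector basis and spans a complemented subspace [2, Proposition 2.1.3]. We compose the resulting map onto $\ell_p$ with the inclusion $\ell_p\subset\ell_2$.

Let $P_j$ be the projection in $\ell_2$ which deletes the first $j$ coordinates, and put
$$f_j(x)=\|P_jTx\|^2-(2\|T\|^2+1)|\Pi x|^2 .$$
By (2), $f_j(x)\le2\|T\|^2C^2-|\Pi x|^2$ on $F$. Thus all $f_j$ are negative on $F\setminus E$, where
$$E=\{x\in F:|\Pi x|^2\le2\|T\|^2C^2\}$$
is bounded. On $E$ the $f_j$ are uniformly bounded.

Let $g=\sum\lambda_jf_j$ with $\lambda_j\ge0$ and $\sum\lambda_j=1$. Since $x_k\rightharpoonup0$, we have $f_j(x_k)\to1$ for each $j$, and so $g(x_k)\to1$ by dominated convergence. Hence
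$$1\le\sup_Eg=\sup_Fg<\infty.$$
The quadratic form $-g$ takes negative values, so it is not convex. By Lemma 1 and (ii), $g$ attains its supremum on $F$, necessarily in $E$.

Simons's inequality now gives $\sup_E\limsup_jf_j\ge1$. But $P_jTx\to0$ for every $x$, so $\limsup_j f_j\le0$ everywhere. This is a contradiction. □

**Example 5.1.** For $2<p<\infty$ the equivalence of (i) and (ii) in Theorem 3 fails. In $X=\mathbb R\times\ell_p\cong\ell_p$ let
$$F=\{(u,y):u\ge\|y\|^4\}.$$
This proper closed convex set fills the quotient $\ell_p$, so it is not FW.

Suppose $q=au^2+u\ell(y)+r(y)$ is a $q$-asymptote, with $\ell$ affine and $r$ quadratic. Letting $u\to\infty$ shows that either $a>0$, or $a=0$ and $\ell$ is a nonnegative constant. If $a=0$ and $\ell=0$, then $q>0$ on all of $X$, whereas a $q$-asymptote has zeros. In the other cases $q$ is coercive on $F$, since $\|y\|\le u^{1/4}$.

By Pitt's theorem [2], every bounded operator $\ell_p\to\ell_{p'}$ with $1\le p'<p$ is compact. This applies to $\ell_{p'}=\ell_p^*$, so quadratics on $X$ are weakly sequentially continuous. By reflexivity $q$ attains its infimum on $F$, a contradiction. Hence $F$ has no $q$-asymptote. □

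## 6. Optimality

We use the fact that a semialgebraic function on a half-line has a convergent Puiseux expansion at $+\infty$. It is therefore eventually zero or asymptotic to $cu^\kappa$ with $c\ne0$ and $\kappa\in\mathbb Q$. If $c>0$ and $0<\kappa<1$, termwise differentiation shows that it is eventually concave.

**Theorem 4.** *Let $q$ be a parabolic quadratic on $\mathbb R^n$. There is a closed convex semialgebraic set $F\subset\mathbb R^n$ without $f$-asymptotes whose $q$-asymptotes are exactly the positive multiples of $q$.*

**Proof:** 1) *Normal form.* In suitable affine coordinates,
$$q=uv-w^2-\rho(y),\qquad y\in\mathbb R^m,\ m\ge0, \tag{5}$$
where $\rho$ is quadratic and $v$ is either the constant $1$ or a coordinate. To see this, suppose first that $b$ does not vanish on $\ker A$. Since $A$ has a negative direction, diagonalization gives (5) with $v\equiv1$.

Otherwise $N(q)=\ker A$, and a translation removes $b$. The isotropic vector $d$ in (1) then lies in a plane on which the form is $uv$. By (1), the form has a negative direction in the $A$-orthogonal complement of this plane. This gives (5) with $v$ a coordinate, which we call the *central case*.

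Put $\alpha_i=3^{-i}/10$ for $1\le i\le m$. In the central case let
$$\beta=1/10,\qquad z=(v,y),\qquad \gamma(u)=(u^\beta,u^{\alpha_1},\dots,u^{\alpha_m}).$$
If $v\equiv1$, let $\beta=0$ and omit the first entry of $z$ and of $\gamma$. By uniqueness of ternary expansions, the substitution $z=\gamma(u)$ turns distinct monomials of degree at most two into distinct powers of $u$.

2) *The set.* Let $h=h(u)=\rho(u^{\alpha_1},\dots,u^{\alpha_m})+1/u$. Take $u_0\ge1$ so large that $|h|\le u/2$ for $u\ge u_0$. For $u\geq u_0$ and $v\ge1$ put
$$S(u,v)=\sqrt{uv-h}+\sqrt{u(v-1)},\qquad \Omega(u)=\frac{u-h}{S(u,u^\beta)} .$$
The function $\Omega$ is semialgebraic and asymptotic to a positive multiple of $u^{(1-\beta)/2}$. Increasing $u_0$, we may assume that $\Omega$ and all $\Omega^2u^{-\alpha_i}$ are concave. Write
$$\eta=\max\{0,\,1-y_1u^{-\alpha_1},\dots,1-y_mu^{-\alpha_m}\},$$
and define $F$ by
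$$u\ge u_0,\quad 1\le v\le u^\beta,\quad |y_i|\le u^{\alpha_i},\quad |w|\le\sqrt{u(v-1)}+\Omega(u)\sqrt{1-\eta/3}. \tag{6}$$
The last summand is the minimum of $\Omega$ and the functions
$$\sqrt{\Omega^2u^{-\alpha_i}\cdot(2u^{\alpha_i}+y_i)/3}.$$
The geometric mean of two nonnegative concave functions is concave. Hence $F$ is convex, and it is clearly closed and semialgebraic. It contains the two curves
$$\Gamma_\pm:\qquad z=\gamma(u),\quad w=\pm\sqrt{u^{1+\beta}-h},\quad u\ge u_0,$$
on which $q=1/u$.

3) *A lower bound for $q$.* On $F$ put
$$\zeta=1-vu^{-\beta},\qquad \Delta=\max\{\eta,\zeta\},\qquad W=\sqrt{uv-h},$$
$$D=W-\sqrt{u(v-1)}=\frac{u-h}{S(u,v)} .$$
Since $S(u,v)\le2W$, we have $WD\ge u/4$. Furthermore,
$$uv-h\le(1-\zeta/3)(u^{1+\beta}-h),\qquad v-1\le(1-\zeta/3)(u^\beta-1).$$
Thus $S(u,v)\le\sqrt{1-\zeta/3}\,S(u,u^\beta)$, that is, $\Omega\le D\sqrt{1-\zeta/3}$. Now (6) gives
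$$W-|w|\ge D\bigl(1-\sqrt{1-\Delta/3}\bigr)\ge D\Delta/6,$$
and therefore $W^2-w^2\ge u\Delta/24$.

The entries of $z$ and $\gamma(u)$ are at most $u^{1/10}$ in modulus, and they differ by at most $u^{1/10}\Delta$. So for every quadratic $s$ there is a constant $C_s$, independent of $u_0$, with
$$|s(z)-s(\gamma(u))|\le C_su^{1/5}\Delta\quad\text{on }F. \tag{7}$$
We have $q=W^2-w^2+h-\rho(y)$. Applying (7) to $\rho$ and increasing $u_0$ once more, we obtain
$$q\ge\frac1u+\frac{u\Delta}{48}\quad\text{on }F. \tag{8}$$
Hence $q>0$ on $F$ and $\inf_Fq=0$. By Lemma 1, $q$ is a $q$-asymptote.

4) *Uniqueness.* Let $p$ be a quadratic with a finite unattained infimum on $F$. The sets $F\cap\{u\le R\}$ are compact, so $p$ is not coercive, that is, it does not tend to $+\infty$ as $u\to\infty$ in $F$. Write
$$p=a_0u^2+u\ell(w,z)+\lambda w^2+w\mu(z)+s(z),$$
with $\ell,\mu$ affine and $s$ quadratic. Uniformly on $F$ we have $z=O(u^{1/10})$ and $w=O(u^{11/20})$. In particular $w\mu(z)+s(z)=o(u)$.

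Let $G=\{(w,z):v\ge1\}$. For each $(w,z)\in G$, the point $(u,w,z)$ lies in $F$ for all large $u$. This gives $a_0\ge0$. As $a_0>0$ would make $p$ coercive, $a_0=0$. It follows that $\ell\ge0$ on $G$, so
$$\ell=a(v-1)+b_0,\qquad a,b_0\ge0,$$
where we take $a=0$ if $v\equiv1$.

Suppose $b_0=0$. If also $a=0$, then $p$ is a quadratic on the polyhedron $G$, and its infimum is attained by [7]. If $a>0$, write
$$p=(v-1)\bigl(au+\ell_1(w,z)\bigr)+p_0(w,y),$$
with $\ell_1$ affine. All values of the quadratic $p_0$ on $\mathbb R^{1+m}$ are values of $p$ on $F$, so $p_0$ has a minimum. For large $u$ we have $p\ge\min p_0$ on $F$. Again $p$ attains its infimum. We conclude that $b_0>0$.

If $\lambda\ge0$, then $p\ge b_0u+o(u)$ is coercive. So we may scale $p$ by a positive factor to get $\lambda=-1$. Then
$$p=q+uk(v)+w\mu(z)+s_1(z),\qquad k(v)=a(v-1)+b_0-v,\quad s_1=s+\rho .$$

Suppose $k$ is not constant, which can happen only in the central case. Boundedness below on $\Gamma_+$ forces $a>1$. Choose $v_1$ with $k(v)\ge1$ for $v\ge v_1$. Where $v\ge v_1$, we have $p\ge u+o(u)$. Where $v\le v_1$, (6) and $\Omega=o(\sqrt u)$ give $w^2\le u(v-1)+o(u)$, so $p\ge b_0u+o(u)$. Thus $p$ is coercive, which is excluded.

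So $k$ is constant. If $k<0$, then $p$ is unbounded below on $\Gamma_+$. If $k>0$, then $p$ is coercive. Hence $k=0$.

If $\mu\ne0$, then $|\mu(\gamma(u))|$ is bounded away from $0$ for large $u$. On $\Gamma_\pm$ we have $|w|\ge\sqrt{u/2}$ and $s_1=O(u^{1/5})$, so $p$ is unbounded below on one of these curves. Hence $\mu=0$.

Finally, if $s_1$ is not constant, then $s_1(\gamma(u))$ tends to $+\infty$ or $-\infty$ by the choice of exponents. Boundedness below on $\Gamma_+$ leaves only $+\infty$. By (7) and (8), $p\ge s_1(\gamma(u))$ on $F$ for large $u$, so $p$ is coercive. Therefore $s_1$ is constant, and $p=q+\text{const}$.

A $q$-asymptote has infimum $0$, so it is a positive multiple of $q$. In particular none is convex, and $F$ has no $f$-asymptote by Lemma 2(c). □

So no parabolic function can be left out of Corollary 1. Together with Proposition 2, Theorem 4 also determines exactly the objectives for which flat asymptotes are the only obstruction.

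**Corollary 2.** *A quadratic on $\mathbb R^n$ attains its infimum on every closed convex set without $f$-asymptotes on which it is bounded below if and only if it is not parabolic.* □

**Remark 1.** Let $n_+$ and $n_-$ count the positive and negative eigenvalues of $A$. By (5), $q$ is parabolic if and only if either $q$ has no critical point and $n_-\ge1$, or $n_-\ge2$ and $n_+\ge1$. In the plane, Corollary 1 thus requires testing only lines, and parabolas approached from their convex side.

It remains to consider the degree. In [15, Remark 10] a polynomial of degree five is used to show that the proof given there does not extend. In fact the statement itself fails in degree three, even if the asymptote may be unrelated to the objective.

**Proposition 3.** *There are a closed convex set $F\subset\mathbb R^3$ and a cubic polynomial with a finite unattained infimum on $F$, such that no polynomial $g$ of degree at most three satisfies the conditions imposed on $q$ in Definition 1.*

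**Proof:** Let $\varphi$ be the piecewise affine interpolant of $t^2+|t|^{\sqrt2}+1$ at the integers. It is convex, $\varphi(t)>t^2$, and $\varphi(t)=t^2+|t|^{\sqrt2}+O(1)$. Put
$$F=\{(t,u,y):u\ge\varphi(t)\},\qquad f=uy^2-2ty+1.$$
The minimum of $f$ over $y$ is $1-t^2/u$. So $f>0$ on $F$ and $\inf_Ff=0$.

Suppose $g$ exists, with points $x_k=(t_k,u_k,y_k)\in F$ and nearby zeros $(t_k',u_k',y_k')$. A polynomial of degree at most three attains any finite infimum on a polyhedron [3, 9]. The sets $F\cap\{|t|\le R\}$ are polyhedra, so $|t_k|\to\infty$. By symmetry we may assume $t_k\to+\infty$.

The projection $Z$ of $\{g=0\}$ to the $(t,u)$-plane is semialgebraic and misses the epigraph of $\varphi$. Thus $\psi(t)=\sup\{u:(t,u)\in Z\}$ is a semialgebraic function defined for all large $t$, and
$$\varphi(t_k')\ge\psi(t_k')\ge u_k'\ge\varphi(t_k)-o(1)\ge\varphi(t_k')-O(t_k').$$
Hence $(\psi(t)-t^2)/t^{\sqrt2}\to1$ along $t=t_k'$. This is impossible, because $\sqrt2$ is irrational. □
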